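\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage{cite}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\QAP}{\textup{QAP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}

\begin{document}
\title{Extension complexity of polytopes with the $k$-skeleton\\
of a quadratic assignment polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Boolean quadratic polytope $\BQP(n)$, the quadratic assignment polytope $\QAP(n)$,
and the Young polytope $P((n-2,2))$ have exponential extension complexity.
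We ask how much of this complexity is forced by the $k$-skeleton,
the poset of faces of dimension at most $k$.

For $1\le k\le n$, we prove that the least extension complexity of a polytope with the
$k$-skeleton of $\QAP(n)$, or of $\BQP(n)$, is $(2^k n)^{\Theta(1)}$.
So these skeletons force superpolynomial complexity exactly when $k$ is not $O(\log n)$.
The upper bound comes from an affine image of dimension $O(k^2)$.
It bounds the number of inequalities, not the size of their coefficients.
For $P((n-2,2))$ we obtain the lower bound $2^{\Omega(k)}$ for $k \le n$,
and an upper bound polynomial in $n$ for every fixed $k$.
\end{abstract}

\emph{The Boolean quadratic polytope} and \emph{the quadratic assignment polytope} are
\[
\BQP(n)=\conv\{\bm{x}\otimes\bm{x} \mid \bm{x}\in\{0,1\}^n\},
\qquad
\QAP(n)=\conv\{\bm{y}\otimes\bm{y} \mid \bm{y}\in\mathcal{P}_n\},
\]
where $n\ge2$ and $\mathcal{P}_n$ consists of the permutation matrices of order $n$.
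A permutation of $[n]=\{1,\dots,n\}$ also acts on the 2-element subsets of $[n]$.
The matrices of this action are the vertices of \emph{the Young polytope}
$\phi_n=P((n-2,2))$, $n\ge3$~\cite{Onn:1993}.
Linear optimization over either $\QAP(n)$ or $\phi_n$ solves the subgraph isomorphism
problem~\cite{Onn:2009}.

The extension complexity $\xc(P)$ is the least number of facets of a polytope that has $P$
as an affine image. It is exponential for $\BQP(n)$~\cite{Fiorini:2015,Kaibel:2015}.
Maksimenko~\cite{Maksimenko:2017} found $\BQP(m)$ among the faces of $\phi_{2m}$:
one takes the permutations preserving every pair $\{2i-1,2i\}$.
For any $n\ge4$, the same permutations give a face $\BQP(\lfloor n/2\rfloor)$
of $\phi_n$ and of $\QAP(n)$. So all three families have exponential extension complexity.

There is a long tradition of looking for the cause of such hardness in faces of small
dimension. Bondarenko showed that the clique number of the graph of a polytope bounds the
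running time of a class of algorithms from below (see the account in~\cite{Maksimenko:2014}).
The graph of $\phi_n$ is complete~\cite{Onn:1993}.
The polytopes $\BQP(n)$ and $\QAP(n)$ are 3-neighborly, that is, any three vertices span a
face, whereas $\phi_n$ is not~\cite{Deza:1992,Maksimenko:2017}.
This is how Onn's question on the isomorphism of $\phi_n$ and $\QAP(n)$ was answered
in~\cite{Maksimenko:2017}.

We want to know what all properties of this kind, taken together, can say about extension
complexity. \emph{The $k$-skeleton} of a polytope is the poset of its faces of dimension at
most $k$. Two polytopes, possibly of different dimensions, are \emph{$k$-equivalent} if their
$k$-skeletons are isomorphic~\cite[Chapter~12]{Grunbaum}. Put
\[
\xc_k(P)=\min\{\xc(Q) \mid Q \text{ is $k$-equivalent to } P\}, \qquad k\ge1 .
\]
This is the best lower bound on $\xc(P)$ that follows from the $k$-skeleton alone.
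It does not decrease with $k$.

Earlier results give two estimates.
First, $\BQP(n)$ and $\QAP(n)$ are 2-equivalent to 6-dimensional cyclic polytopes for $n\ge4$.
By a theorem of Bogomolov, Fiorini, Maksimenko, and Pashkovich~\cite{Bogomolov:2015},
their $\xc_2$ is therefore polynomial in $n$.
This argument stops at $k=2$, since $\BQP(3)$ is not 4-neighborly.
(The standard relaxations of $\BQP(n)$ keep some of its small faces, but they have extra
vertices~\cite{Padberg:1989,Deza:1992}.
The negative results of~\cite{Maksimenko:2014} concern characteristics that are monotone under
embeddings into cyclic polytopes.)
Second, the bound $\xc(\BQP(m))\ge1.5^m$ of Kaibel and Weltge~\cite{Kaibel:2015} uses only the
face lattice, and $\dim\BQP(m)=m(m+1)/2$.
For our three families this gives $\xc_k\ge2^{\Omega(\sqrt{k})}$ when $k\le n$.

We show that a skeleton of any fixed, or even logarithmic, dimension is compatible with
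polynomial extension complexity.

\begin{theorem}
\label{thm:upper}
Let $k\ge1$, $n\ge2$, and let $P$ be $\BQP(n)$ or $\QAP(n)$.
Then $P$ has an affine image $Q$ that is $k$-equivalent to $P$ and satisfies
\[
\dim Q\le (k+2)(k+5)/2,
\qquad
\xc(Q)\le 64^{k+2}\,n^8\bigl(n^2+(k+2)(k+5)\bigr).
\]
\end{theorem}

The construction uses very small numbers, and we claim no polynomial bound on their encoding
length.

The exponential dependence on $k$ is necessary.
To prove this we must handle all $k$-equivalent polytopes, not only affine images.
The following lemma shows that the 9-skeleton already forces the quadratic structure.

\begin{lemma}
\label{lem:rigid}
Let $k\ge9$ and $m\ge4$. Suppose that $P$ has a face combinatorially isomorphic to $\BQP(m)$
and that $Q$ is $k$-equivalent to $P$.
Let $q_x$, $x\in\{0,1\}^m$, be the vertices of $Q$ corresponding to the vertices of this face.
Then there are numbers $\omega(x)>0$ such that, for every affine function $g$ on $Q$,
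the function $x\mapsto\omega(x)g(q_x)$ is a polynomial of degree at most two.
\end{lemma}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that, if $P$ has a face combinatorially isomorphic to
$\BQP(m)$, then $\xc_k(P)\ge2^{c\min\{k,m\}}$ for every $k\ge1$.
\end{theorem}

Besides our three families, Theorem~\ref{thm:lower} applies to the traveling salesman polytopes
and the other families with large Boolean quadratic faces~\cite{Maksimenko:2016}.
A polytope with $r$ facets has at most $2^r$ vertices, so $\xc_k\ge n-1$ for $\BQP(n)$ and
$\QAP(n)$. Hence the two theorems match.

\begin{corollary}
Let $P$ be $\BQP(n)$ or $\QAP(n)$, $n\ge4$. For $1\le k\le n$,
\[
\log\xc_k(P)=\Theta(k+\log n)
\]
with absolute implied constants. In particular, for any function $k=k(n)$,
the number $\xc_k(P)$ is polynomially bounded if and only if $k=O(\log n)$.
\end{corollary}

The projection in Theorem~\ref{thm:upper} need not factor through $\phi_n$.
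A modified one does, with a worse dependence on $k$.

\begin{theorem}
\label{thm:young}
For every $k\ge1$ and $n\ge3$, the polytope $\phi_n$ has a $k$-equivalent affine image of
extension complexity at most $n^{O((k+2)!)}$.
\end{theorem}

Thus no skeleton of fixed dimension accounts for the extension complexity of $\phi_n$ either.
For this family we do not determine how fast $k$ may grow.

Several tools are borrowed.
Projections that preserve a skeleton are used in~\cite{Joswig:2000,Ziegler:2004}.
Perfect hash families are used to build extended formulations in~\cite{Kaibel:2012}.
The rescaling in Lemma~\ref{lem:rigid} is of the kind met in the study of projectively unique
polytopes~\cite{Gouveia:2018}.
The last step in the proof of Theorem~\ref{thm:lower} is Razborov's corruption
lemma~\cite{Razborov:1992}, in the form given in~\cite{Braun:2015}.

\section{Proofs}

We use Yannakakis' theorem~\cite{Yannakakis:1991,Fiorini:2015} as follows.
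If $T$ is finite and $Q=\conv T$ is not a point, then $\xc(Q)$ is the least number of
nonnegative functions on $T$ whose nonnegative combinations include all affine functions that
are nonnegative on $T$.

A \emph{quadratic} polynomial has degree at most two, and a \emph{quadric} is the zero set of a
nonzero quadratic polynomial. By $\|f\|$ we mean the sum of the absolute values of the
coefficients of $f$. A property of real parameters holds \emph{generically} if it holds outside
the zero set of some nonzero polynomial. We write $\one[\,\cdot\,]$ for an indicator.

The vertices of our polytopes are indexed by a set $X$ of words $u=u_1\dots u_n$ over an
alphabet $\Sigma$. Either $\Sigma=\{0,1\}$ and $X=\Sigma^n$, or $\Sigma=[n]$ and $X$ consists
of the permutations. Let $X_i$ be the set of prefixes of length $i$ of these words.
A \emph{child} of $w\in X_{i-1}$ is a word $wb\in X_i$.
Given vectors $a_i(b)\in\R^d$ for $i\in[n]$ and $b\in\Sigma$, put
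\[
t(w)=\sum_{l\le i}a_l(w_l) \quad (w\in X_i),
\qquad
Q(a)=\conv\{(t(u),\,t(u)\otimes t(u)) \mid u\in X\}.
\]

Fix an integer $L\ge1$. For $i\in[n]$ let
\[
\gamma_i=\min_{Y,f}\,\max_{w\in Y}|f(t(w))|,
\]
where $Y$ runs over the $(L+1)$-element subsets of $X_i$ and $f$ over the quadratic polynomials
with $\|f\|=1$. If $|X_i|\le L$, let $\gamma_i=1$.
By compactness, $\gamma_i>0$ exactly when no $L+1$ words of $X_i$ are mapped by $t$ into one
quadric. Put $\eta_0=1$ and $\eta_i=\min\{\gamma_i,\eta_{i-1}/100\}$.
We call the system $a$ \emph{$L$-admissible} if
\[
\gamma_i>0 \quad\text{and}\quad \|a_i(b)\|_\infty\le\eta_{i-1}/100
\qquad\text{for all } i\in[n],\ b\in\Sigma .
\]
Note that $\gamma_i$ and $\eta_i$ depend only on $a_1,\dots,a_i$.

\begin{proposition}
\label{prop:ef}
If $a$ is $L$-admissible, then $\xc(Q(a))\le L^3n^8\bigl(n^2+d(d+3)\bigr)$.
\end{proposition}

\begin{proof}
The idea is that a valid inequality is nearly tight on at most $L$ prefixes of each length,
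and a hash function can keep track of these prefixes.

\emph{Hash functions.}
Let $q=L^2n^3$. Choose $c_l(b)\in\Z/q\Z$ uniformly and independently, and put
$h(w)=\sum_{l\le i}c_l(w_l)$ for $w\in X_i$.
Two different words of the same length get the same value with probability $1/q$.
Consider a sequence of sets $Y_i\subseteq X_i$, $0\le i<n$, with $|Y_i|\le L$.
Say that $h$ \emph{separates} the sequence if, for each $i$, it is injective on the set of all
children of words in $Y_i$. This fails with probability at most $n(Ln)^2/(2q)=1/2$.
There are at most $(n^n+1)^{Ln}<2^{Ln^3}$ sequences.
By the union bound, some family $H$ of at most $Ln^3$ functions $h$ contains a separating
function for every sequence.

\emph{Generators.}
For $u\in X$ and $0\le i\le n$, let
\[
\tau_i(u)=\sum_{l>i}a_l(u_l), \qquad r_i=\eta_i/50 .
\]
Then $\|\tau_i(u)\|_\infty\le r_i\le1$.
For $h\in H$, $i\in[n]$, $s\in\Z/q\Z$, and $b\in\Sigma$, consider the \emph{cell}
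\[
E=\{u\in X \mid h(u_1\dots u_{i-1})=s,\ u_i=b\}.
\]
For fixed $h$ and $i$, the cells partition $X$.
The \emph{generators} of $E$ are the functions that vanish outside $E$ and are given on $E$ by
\[
r_i\pm\mu(\tau_i(u)) \qquad\text{or}\qquad \one[u_l=b'],
\]
where $\mu$ is a monomial of degree one or two, $l\in[n]$, and $b'\in\Sigma$.
They are nonnegative. Their total number over all cells is at most
$|H|\,n^2q\,(d(d+3)+n^2)$, which does not exceed the claimed bound.

Write $G\succeq G'$ on $E$ if $G-G'$ agrees on $E$ with a nonnegative combination of the
generators of $E$. This relation is transitive, and it includes the inequalities between
constants, since $r_i>0$.

Let $f$ be a quadratic polynomial with $\|f\|=1$ that is nonnegative on $t(X)$.
We have to represent $f(t(u))$ as a nonnegative combination of generators.
If $\|v\|_\infty\le1$, the polynomial $\tau\mapsto f(v+\tau)$ has norm at most $4$.
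Hence, on every cell with index $i$,
\begin{equation}
\label{eq:taylor}
f(v)+4r_i\ \succeq\ f(v+\tau_i(u))\ \succeq\ f(v)-4r_i .
\end{equation}
For the same reason, $|f(v+\tau)-f(v)|\le4r_i$ whenever $\|\tau\|_\infty\le r_i$.
All points $v$ used below have norm at most $r_0$.
Since every prefix extends to a word of $X$, we get
\begin{equation}
\label{eq:prefix}
f(t(w))\ge-4r_i, \qquad w\in X_i .
\end{equation}

\emph{A telescoping sum.}
Call the empty word \emph{live}. Call $w\in X_i$, $i\ge1$, live if it is a child of a live word
and $|f(t(w))|<\eta_i$. Since $\eta_i\le\gamma_i$, at most $L$ words of each length are live.
By~\eqref{eq:prefix}, a non-live child $w\in X_i$ of a live word has $f(t(w))\ge\eta_i$.
Fix $h\in H$ separating the sequence of sets of live words.
For a live $w\in X_i$ and any $u\in X$, put
\[
g_w(u)=f(t(w)+\tau_i(u))+\sum_{l>i}\kappa_l\,\one[u_l\text{ occurs in }w],
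\]
where $\kappa_l=\eta_{l-1}$ for permutations and $\kappa_l=0$ for binary words.
On any cell, each indicator in this sum lies between $0$ and $1$ in the order $\succeq$.
Define
\[
G_i(u)=
\begin{cases}
g_w(u), & \text{if } h(u_1\dots u_i)=h(w) \text{ for a live } w\in X_i,\\
\eta_i/2, & \text{otherwise.}
\end{cases}
\]
The word $w$ is unique by the choice of $h$.
We have $G_0(u)=f(t(u))$, and $G_n$ is a nonnegative constant on every cell with indices $h,n$.
So it suffices to prove that $G_{i-1}\succeq G_i$ on each cell with indices $h,i,s,b$.
There are three cases.

1) $s=h(w)$ for a live $w\in X_{i-1}$, and $wb$ is live.
Then $G_{i-1}=g_w$ and $G_i=g_{wb}$ on the cell, and these functions coincide there.
Indeed, $t(w)+\tau_{i-1}(u)=t(wb)+\tau_i(u)$.
For permutations, $u_i=b$ does not occur in $w$, and $u_l\ne b$ for $l>i$.

2) $s=h(w)$ for a live $w\in X_{i-1}$, and $wb\in X_i$ is not live.
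By separation, $G_i=\eta_i/2$ on the cell. By~\eqref{eq:taylor},
\[
G_{i-1}\succeq f(t(wb))-4r_i\ge\eta_i-4r_i\ge\eta_i/2 .
\]

3) Either $s$ is not the hash value of a live word of length $i-1$, or $s=h(w)$ for such a word
$w$ and $wb\notin X_i$. In the first situation, $G_{i-1}=\eta_{i-1}/2$.
In the second, $X$ consists of permutations and $b$ occurs in $w$.
Then \eqref{eq:taylor} and~\eqref{eq:prefix} give
\[
G_{i-1}\succeq f(t(w)+a_i(b))-4r_i+\kappa_i\ge\eta_{i-1}-12r_{i-1}\ge\eta_{i-1}/2 .
\]
On the other hand, on this cell $G_i$ equals either $\eta_i/2$ or $g_{w'}$ for one live word
$w'\in X_i$. In both situations,
\[
G_i\preceq\eta_i+4r_i+\sum_{l>i}\eta_{l-1}\le3\eta_i\le\eta_{i-1}/2 . \qedhere
\]
\end{proof}

The next statement allows us to take $L$ singly exponential in $d$.
Its proof is the classical induction by a hyperplane section from interpolation theory.

\begin{proposition}
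\label{prop:quadric}
Let $Y\subseteq\{0,1\}^N$ and $|Y|\ge4^d$.
Then the image of $Y$ under a generic linear map $\R^N\to\R^d$ lies on no quadric.
\end{proposition}

\begin{proof}
The conclusion says that a matrix depending polynomially on the map has full rank.
It is also unaffected by translations of $\R^d$. So one suitable affine map is enough.
The case $d=0$ is trivial. Let $d\ge1$.

Fix the coordinates $x_1,x_2,\dots$ one after another, each time choosing a value
$c_1,c_2,\dots$ shared by at least half of the remaining points.
Stop, after $s$ steps say, as soon as the remaining set $Y'$ has fewer than $|Y|/2$ points.
Then $|Y'|\ge|Y|/4$, and at least two steps have removed points.
The function $\ell(x)=\sum_{p\le s}2^{-p}|x_p-c_p|$ is affine on $\{0,1\}^N$.
It vanishes on $Y'$, and it is positive and nonconstant on $Y''=Y\setminus Y'$.

An affine space of dimension $D$ contains at most $2^D$ points of $\{0,1\}^N$.
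Since $|Y''|>2^d$, the functions $1,\ell_1,\dots,\ell_{d-1},\ell$ are linearly independent on
$Y''$ for generic linear forms $\ell_1,\dots,\ell_{d-1}$.
By induction, we may also assume that $(\ell_1,\dots,\ell_{d-1})$ maps $Y'$ into no quadric.

Let a quadratic polynomial $f(t_1,\dots,t_d)$ vanish on the image of $Y$ under
$(\ell_1,\dots,\ell_{d-1},\ell)$.
The points of $Y'$ show that $f=t_d\,g$ with $g$ affine.
The points of $Y''$ then show that $g=0$.
\end{proof}

We also need a criterion for preserving a skeleton (compare~\cite{Ziegler:2004}).

\begin{proposition}
\label{prop:skeleton}
Let $\pi\colon P\to Q$ be an affine surjection of polytopes, and let $V$ be the space of
functions $g\circ\pi$ with $g$ affine. Suppose that the vertices of each face of $P$ of
dimension at most $k+1$ are contained in a set $Z$ of vertices of $P$ such that

\textup{(a)} some function in $V$ is zero on $Z$ and positive at all other vertices;

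\textup{(b)} every affine function on $P$ agrees on $Z$ with a function in $V$.

\noindent
Then $Q$ is $k$-equivalent to $P$.
\end{proposition}

\begin{proof}
Let $F$ be a face with $\dim F\le k+1$. By (b), $\pi$ is injective on $F$.
Take an affine function that is nonnegative on $P$ and has zero set $F$.
Replace it by a function in $V$ with the same values on $Z$, and add a large multiple of the
function from (a). The result is again nonnegative on $P$ with zero set $F$.
Hence $\pi(F)$ is a face of $Q$ of the same dimension, and its preimage is $F$.

Conversely, the preimage of a face of $Q$ of dimension at most $k$ is a face of $P$.
It contains no $(k+1)$-dimensional face, because $\pi$ is injective on such faces.
So $F\mapsto\pi(F)$ is an isomorphism of the $k$-skeletons.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $d=k+2$ and $L=4^d$. Encode a word or a prefix $w$ by the 0/1-vector
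$\bm{x}(w)=(\one[w_l=b])_{l,b}$.
The affine functions on $P$ are exactly the quadratic polynomials in $\bm{x}(u)$.
We have $t(u)=A\bm{x}(u)$, where $A$ is the matrix with columns $a_l(b)$.
Therefore $Q(a)$ is an affine image of $P$, of dimension at most $d(d+3)/2$.

Generically, $A$ is injective on the affine hull of any $k+3$ points $\bm{x}(u)$.
Generically, all $\gamma_i$ are positive as well, by Proposition~\ref{prop:quadric}.
Let $\Delta(a_1,\dots,a_n)$ be a nonzero polynomial whose nonvanishing implies both properties.
We choose $a_1,\dots,a_n$ in this order.
At step $i$, take vectors with $\|a_i(b)\|_\infty\le\eta_{i-1}/100$ such that $\Delta$ remains a
nonzero polynomial in the other variables. This is possible if $\eta_{i-1}>0$.
Since $\gamma_i$ does not depend on the later choices, we obtain $\gamma_i>0$, and hence
$\eta_i>0$. The resulting system is $L$-admissible, and Proposition~\ref{prop:ef} gives the
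bound on $\xc(Q(a))$.

Let $F$ be a face of $P$ with $\dim F\le k+1$, and let $W$ be the affine hull of the points
$\bm{x}(u)$ corresponding to its vertices. Then $\dim W\le k+1$.
Put $Z=\{u \mid \bm{x}(u)\in W\}$.
By the injectivity property of $A$, the point $t(u)$ lies in $AW$ only for $u\in Z$.
So the squared distance from $t(u)$ to $AW$ satisfies condition (a) of
Proposition~\ref{prop:skeleton}.
Condition (b) holds because $\bm{x}(u)$ is an affine function of $t(u)$ on $Z$.
\end{proof}

We turn to the lower bound.
We identify a face of $\BQP(m)$ with the corresponding subset of $\{0,1\}^m$.
The faces are then the zero sets of the quadratic polynomials that are nonnegative on
$\{0,1\}^m$. In particular, a subcube with three free coordinates is a face of dimension $6$,
and a subcube with four free coordinates is a face of dimension $10$.

\begin{proof}[\normalfont\textbf{Proof of Lemma~\ref{lem:rigid}}]
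A 3-subcube $D$ gives a 6-dimensional face of $Q$ with eight vertices.
So there are numbers $\lambda_D(x)$, not all zero, such that
\begin{equation}
\label{eq:dependence}
\sum_{x\in D}\lambda_D(x)\,g(q_x)=0 \qquad\text{for every affine } g .
\end{equation}

Let $xx'$ be an edge of the cube, and let $K$ be a 4-subcube containing it.
Three free coordinates of $K$ differ from the direction of $xx'$.
For $y\in K$, let $\delta(y)$ count those of them in which $y$ differs from $x$.
On $K$, the quadratic polynomial $(\delta-1)(\delta-2)$ is nonnegative, and its support is
$C=\{y\in K \mid \delta(y)\in\{0,3\}\}$.
Thus $K\setminus C$ is a face of dimension at most $9$.
Let $g$ be an affine function that is nonnegative on $Q$ and vanishes exactly on the
corresponding face of $Q$.

Every 3-subcube $D$ with $\{x,x'\}\subset D\subset K$ meets $C$ only in $x$ and $x'$.
Hence \eqref{eq:dependence} becomes
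\[
\lambda_D(x')=-\rho\,\lambda_D(x), \qquad \rho=g(q_x)/g(q_{x'})>0,
\]
with the same $\rho$ for all three such subcubes $D$.
Applying this to all edges of a given $D$, we see that no $\lambda_D(x)$ is zero.

Any two 3-subcubes through $xx'$ are joined by a chain of such subcubes in which consecutive
members lie in a common 4-subcube.
So the ratio $\rho(x,x')=-\lambda_D(x')/\lambda_D(x)$ does not depend on $D$.
The product of these ratios around a square of the cube equals $1$, since the square lies in
some $D$. The squares generate all cycles of the cube.
Consequently, $\rho(x,x')=\omega(x')/\omega(x)$ for some positive function $\omega$.

Now $\lambda_D(x)$ is proportional to $(-1)^{x_1+\dots+x_m}\omega(x)$ on each $D$.
Equation~\eqref{eq:dependence} says that all third differences of $\omega(x)g(q_x)$ vanish.
Therefore its multilinear representation has degree at most two.
\end{proof}

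Let us state the corruption lemma.
Let $N=4\ell-1$, and let $a,b$ run over the $\ell$-element subsets of $[N]$.
For $i\in\{0,1\}$, denote by $\E_i$ the average over the pairs with $|a\cap b|=i$.
The extension of Razborov's lemma in~\cite[Section~3]{Braun:2015}, taken with
$\varepsilon=1/4$, provides an absolute constant $c_0>0$ with the following property.
For all sufficiently large $\ell$ and every matrix $R(a,b)=\xi(a)\zeta(b)$ with
$\xi,\zeta\ge0$,
\begin{equation}
\label{eq:corruption}
\tfrac34\,\E_0R-\E_1R\ \le\ 2^{-c_0\ell}\max_{|a\cap b|\le1}R(a,b).
\end{equation}
The usual application uses faces with exponentially many vertices.
We will find faces with only $O(\ell)$ vertices for which \emph{every} defining inequality has
the required behavior on average.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $Q$ be $k$-equivalent to $P$, and put $\ell=\lfloor\min\{k,m\}/6\rfloor$.
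Since $\xc(Q)\ge2$ and $c$ can be decreased, we may assume that $\ell$ is large.
Let $N=4\ell-1$ and $M=3\ell-1$. The polytope $P$ has a face $\BQP(N+2)$.
We index its vertices by $(\bm{x},z_1,z_2)\in\{0,1\}^N\times\{0,1\}^2$, and take $\omega$ from
Lemma~\ref{lem:rigid}.

For an $\ell$-element set $a\subset[N]$, write
\[
s=\sum_{i\in a}x_i, \qquad y=\sum_{i\notin a}x_i, \qquad z=z_1+z_2 .
\]
Here $0\le y\le M$. The equation
\[
(M+1)s+y=Mz+1
\]
defines a face $F_a$, as one sees by squaring the difference of its two sides.
Its only solutions are
\begin{equation}
\label{eq:zeros}
(s,y,z)=(0,1,0),\quad(1,0,1),\quad(1,M,2).
\end{equation}
So $F_a$ has $M+2\ell+\ell=6\ell-1$ vertices and belongs to the $k$-skeleton.
Choose an affine function $g_a$ that is nonnegative on $Q$ and vanishes exactly on the
corresponding face. By Lemma~\ref{lem:rigid}, its values multiplied by $\omega$ form a
nonnegative quadratic function $f_a(\bm{x},z_1,z_2)$ with zero set $F_a$.

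The average of $f_a$ over the points with given $s,y,z$ is a quadratic polynomial $p(s,y,z)$.
It is nonnegative at all attainable triples and vanishes at~\eqref{eq:zeros}.
For $s\in\{0,1\}$ write
\[
p(s,y,z)=\theta y^2+(\lambda_s-\mu z)\,y+p(s,0,z), \qquad \nu=\lambda_1-\mu .
\]
Comparing the zero $p(0,1,0)$ with $p(0,0,0)$ and $p(0,2,0)$, we obtain
\[
\theta+\lambda_0\le0\le3\theta+\lambda_0, \qquad\text{and so}\quad \theta\ge0 .
\]
Comparing the zero $p(1,M,2)$ with $p(1,M-1,2)$, we obtain $\mu\ge\theta(2M-1)+\nu$.
Hence $\mu-\lambda_0\ge2\theta M+\nu$.
The remaining zero gives $p(1,y,1)=y(\theta y+\nu)$. In particular,
$\theta(\ell-1)+\nu\ge0$. Since $M-\ell=2\ell-1$, it follows that
\begin{equation}
\label{eq:gap}
\begin{split}
p(0,\ell,1)&\ge p(0,\ell,1)-p(0,M,1)
=(M-\ell)\bigl(\mu-\lambda_0-\theta(M+\ell)\bigr)\\
&\ge(M-\ell)\bigl(\theta(M-\ell)+\nu\bigr)\ \ge\ 2\,p(1,\ell-1,1).
\end{split}
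\end{equation}
The triple $(0,\ell,1)$ is not among~\eqref{eq:zeros}, so we can scale $g_a$ to make
$p(0,\ell,1)=1$.

For an $\ell$-element set $b\subset[N]$ with characteristic vector $\chi_b$, put
\[
S(a,b)=\tfrac12\bigl(f_a(\chi_b,1,0)+f_a(\chi_b,0,1)\bigr).
\]
For each $a$, the average of $S(a,b)$ over the sets $b$ disjoint from $a$ equals $1$.
By~\eqref{eq:gap}, its average over the sets with $|a\cap b|=1$ is at most $1/2$.

We also need to bound the individual entries. Fix $a$ and $i\in\{0,1\}$.
The stabilizer of $a$ in the symmetric group acts transitively on the family $\Omega$ of sets
$b$ with $|a\cap b|=i$. It preserves the space of functions on $\Omega$ that are quadratic in
$\chi_b$, and this space has dimension $D\le N^2$.
Take an orthonormal basis of the space with respect to the uniform probability measure.
The sum of the squares of the basis functions is invariant, so it is identically $D$.
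By the Cauchy--Schwarz inequality, every nonnegative $f$ in the space satisfies
$(\max f)^2\le D\,\E f^2\le D\,(\max f)\,\E f$.
Thus $S(a,b)\le N^2$ whenever $|a\cap b|\le1$.

The weights $\omega$ do not depend on $a$. So, by Yannakakis' theorem, $S$ is a sum of $\xc(Q)$
nonnegative matrices of rank at most one. Each of them is entrywise at most $S$.
Summing~\eqref{eq:corruption} over these matrices, we get
\[
\tfrac14\ \le\ \tfrac34\,\E_0S-\E_1S\ \le\ \xc(Q)\,N^2\,2^{-c_0\ell}.
\]
Therefore $\xc(Q)\ge2^{\Omega(\ell)}$.
\end{proof}

It remains to treat $\phi_n$. Its coordinates are
$z_{\{i,l\},\{b,b'\}}=\one[\{u_i,u_l\}=\{b,b'\}]$.
The indicators $\one[u_i=b]$ are affine functions on $\phi_n$, because
\[
\sum_{l\ne i}\ \sum_{b'\ne b}z_{\{i,l\},\{b,b'\}}=1+(n-2)\,\one[u_i=b].
\]
For $\beta\in\R^n$, write $\beta\circ u=(\beta_{u_1},\dots,\beta_{u_n})$.
This vector is therefore an affine function of the vertex. For $\alpha\in\R^n$, so is
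\begin{equation}
\label{eq:square}
\langle\alpha,\beta\circ u\rangle^2
=\sum_i\alpha_i^2\beta_{u_i}^2
+2\sum_{i<l}\ \sum_{b<b'}\alpha_i\alpha_l\beta_b\beta_{b'}\,z_{\{i,l\},\{b,b'\}} .
\end{equation}
Comparing coefficients shows that the span of the functions~\eqref{eq:square} contains all
coordinates. These have a constant nonzero sum, so the span contains all affine functions on
$\phi_n$.

\begin{proposition}
\label{prop:rearrangements}
For generic $\beta\in\R^n$, an affine space of dimension $D$ contains $\beta\circ u$ for at most
$(D+1)!$ permutations $u$.
\end{proposition}

\begin{proof}
A generic $\beta$ has distinct entries. For every set $Z$ of permutations, it also maximizes the
affine dimension of $\beta\circ Z=\{\beta\circ u \mid u\in Z\}$.
Suppose that this dimension is at most $D$.
Then the same is true with the $b$-th unit vector in place of $\beta$.
Hence each letter $b$ occupies at most $D+1$ different positions in the words of $Z$.

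If $D=0$, then $|Z|\le1$. If $|Z|>1$, choose a letter $b$ whose position is not constant, and
split $Z$ into at most $D+1$ classes according to this position $i$.
The image of a class lies in the hyperplane where the $i$-th coordinate equals $\beta_b$,
and this hyperplane does not contain all of $\beta\circ Z$.
By induction on $D$, each class has at most $D!$ elements.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:young}}]
Let $d=k+2+(k+2)!$ and $L=n^{6d}$. We use systems $a$ of the special form
\[
a_i(b)=(\alpha^p_i\beta^p_b)_{p\in[d]},
\qquad\text{so that}\qquad
t_p(u)=\langle\alpha^p,\beta^p\circ u\rangle .
\]
The vectors $\alpha^p,\beta^p\in\R^n$ are parameters, subject only to
$\beta^1=\dots=\beta^{k+2}=\beta$.
Let $Q$ be the projection of $Q(a)$ onto the coordinates
\[
t_p,\ t_pt_{p'} \quad(p,p'\le k+2), \qquad t_p^2 \quad(p>k+2).
\]
By~\eqref{eq:square} and polarization in $\alpha$, the polytope $Q$ is an affine image of
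$\phi_n$. We claim that the following properties hold generically.

1) The vector $\beta$ satisfies Proposition~\ref{prop:rearrangements}, and the matrix $A$ with
rows $\alpha^1,\dots,\alpha^{k+2}$ is injective on the affine hull of any $k+3$ points
$\beta\circ u$.

2) On every set of at most $(k+2)!$ permutations, the functions $t_p^2$, $p>k+2$, span the
restrictions of all affine functions on $\phi_n$.

3) All $\gamma_i$ are positive.

The first property is clear. The other two consist of finitely many rank conditions, and it is
enough to satisfy each condition separately.
For the second property this is possible because the functions~\eqref{eq:square} span all affine
functions.

For the third, let $Y\subseteq X_i$ and $|Y|>n^{6d}$.
We use Natarajan's lemma~\cite{Natarajan:1989}, \cite[Lemma~29.4]{Shalev:2014}:
if $Y\subseteq[n]^i$ and $|Y|>(in^2)^D$, then the projection of $Y$ onto some $D$ positions $l$
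contains a product of two-element sets $\{b_l,b'_l\}$.
Take $D=2d$ and divide these positions into $d$ pairs.
Let each $\beta^p$ have distinct entries.
Put $\alpha^p_l=1/(\beta^p_{b_l}-\beta^p_{b'_l})$ for $l$ in the $p$-th pair, and
$\alpha^p_l=0$ otherwise.
Then $t(Y)$ contains a translate of $\{0,1,2\}^d$, which lies on no quadric.
This proves the claim.

Let $\Delta$ be a nonzero polynomial in the parameters whose nonvanishing implies 1)--3).
Fix the vectors $\beta^p$ so that $\Delta$ remains nonzero.
Then choose the blocks $(\alpha^p_i)_{p\in[d]}$ for $i=1,\dots,n$ in turn, each sufficiently
small, as in the proof of Theorem~\ref{thm:upper}.
We obtain an $L$-admissible system satisfying 1)--3).
By Proposition~\ref{prop:ef}, $\xc(Q)\le\xc(Q(a))\le n^{O(d)}$.

Finally, let $F$ be a face of $\phi_n$ with $\dim F\le k+1$, and let $W$ be the affine hull of
the points $\beta\circ u$ corresponding to its vertices.
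Then $\dim W\le k+1$, so the set $Z=\{u \mid \beta\circ u\in W\}$ has at most $(k+2)!$ elements.
By 1), the squared distance from $(t_1(u),\dots,t_{k+2}(u))$ to $AW$ satisfies condition (a) of
Proposition~\ref{prop:skeleton}. Condition (b) follows from 2).
Hence $Q$ is $k$-equivalent to $\phi_n$.
\end{proof}

\end{document}
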